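# Semidefinite relaxation bounds for bi-quadratic minimization with coupled constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much the bi-linear semidefinite programming (SDP) relaxation loses when a nonnegative bi-quadratic form is minimized subject to lower bounds on $N$ nonnegative bi-quadratic forms. If the two variables are constrained separately and $N$ counts the pairs of constraints, the worst-case ratio over the reals is known to have order $N^2$. We prove that for coupled constraints its order is exactly $N^2\ln^2N$, already for two variables in the plane. If every constraint is a product of two positive semidefinite quadratic forms, the order lies strictly between these two: it is $\Omega(N^2\ln^{0.52}N)$ and $o(N^2\ln^2N)$. Both upper bounds come from randomized polynomial time rounding of a given feasible solution of the relaxation. We also prove the complex analogues, and find the sharp order for general constraints on any fixed number of vector variables.

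**Keywords** Bi-quadratic optimization · Semidefinite programming relaxation · Approximation ratio · Hyperbolic cross

**Mathematics Subject Classification** 90C22 · 90C26 · 90C59 · 52C17

## 1 Introduction

We study the problem

$$
f_{\min}:=\inf\{f_0(x,y):\ f_p(x,y)\ge1,\ p=1,\dots,N,\ \ x\in\mathbb F^m,\ y\in\mathbb F^n\},\tag{1}
$$

where $\mathbb F$ is $\mathbb R$ or $\mathbb C$. Each $f_p$ is a bi-quadratic form, that is, $f_p(x,y)=g_p(xx^H,yy^H)$ for a real bi-linear function $g_p$ of two symmetric or Hermitian matrices. Throughout, $f_0,\dots,f_N$ are nonnegative and $f_1,\dots,f_N$ are not identically zero. The bi-linear SDP relaxation of (1) is

$$
g_{\min}:=\inf\{g_0(X,Y):\ g_p(X,Y)\ge1,\ p=1,\dots,N,\ \ X\succeq0,\ Y\succeq0\}.\tag{2}
$$

Constraints $|y^HM_px|^2\ge1$ occur when one transmit filter and one receive filter must serve several channels $M_p$. An important special case is that of *product constraints*,

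$$
f_p(x,y)=(x^HA_px)(y^HB_py),\qquad A_p,B_p\succeq0,\quad p=1,\dots,N.\tag{3}
$$

These occur when a planar antenna array multicasts with a weight vector $x\otimes y$.

Ling et al. [8] studied the bi-linear relaxation over two unit spheres, where it is exact. Zhang et al. [14] treated the *separated* constraints

$$
x^HA_ix\ge1\ \ (i=1,\dots,m_1),\qquad y^HB_jy\ge1\ \ (j=1,\dots,n_1),\tag{4}
$$

with $A_i,B_j\succeq0$. Building on Luo et al. [10] and He et al. [7], they obtained the ratios $10^8m_1^2n_1^2$ over $\mathbb R$ and $1600m_1n_1$ over $\mathbb C$. Related models are analyzed by Ling et al. [9] and by Yang and Yang [13].

The objective is invariant under $(x,y)\mapsto(tx,y/t)$. Hence (4) may be replaced, both in the problem and in its relaxation, by the $N=m_1n_1$ constraints $(x^HA_ix)(y^HB_jy)\ge1$. Put $\beta=1$ for $\mathbb F=\mathbb R$ and $\beta=2$ for $\mathbb F=\mathbb C$. The bounds of [14] then read $O(N^{2/\beta})$, which by [10] is the sharp order for $N$ quadratic constraints on a *single* vector. Counted in this way, the second variable costs nothing. We ask whether this remains true when the constraints do not form a complete table of products. To our knowledge, this question has not been considered.

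The answer is negative. Let $\Gamma(N)$ be the worst ratio $f_{\min}/g_{\min}$, and let $\Gamma_\otimes(N)$ be the worst ratio under (3). We prove that, as $N\to\infty$,

$$
\Gamma(N)=\Theta\big((N\ln N)^{2/\beta}\big),\qquad 
c\,(N\ln^\gamma N)^{2/\beta}\le\Gamma_\otimes(N)=o\big((N\ln N)^{2/\beta}\big),
$$

where $c>0$ and $\gamma=\log_3(4/3)=0.2618\ldots$. Thus separated, product and general constraints have three different orders of loss. We do not determine the exact order of $\Gamma_\otimes(N)$. As in [14], our algorithms round a given feasible solution of (2); solving (2) is itself NP-hard.

Section 2 determines the order of $\Gamma(N)$. Section 3 treats product constraints. Section 4 extends the sharp bound to more than two vector variables.

**Notation** We write $A\bullet X=\operatorname{tr}(AX)$, and $\mathcal N(0,X)$ for the real or circular complex normal law with covariance $X$. We identify $\mathbb F$ with $\mathbb R^\beta$ and put $q=2^\beta$ and $Q=[0,1)^\beta$. A *cell of level $i$* is a half-open dyadic interval or square in $\mathbb F$ of side $2^{-i}$. It has measure $q^{-i}$ and diameter $\sqrt\beta\,2^{-i}$. A *cube of level $i$* in $\mathbb F^d$ is a product of $d$ such cells. Lebesgue measure is denoted by $|\cdot|$. The *cross* with center $\pi\in\mathbb F^d$ and size $\delta$ is

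$$
\mathcal H(\pi,\delta)=\Big\{z\in\mathbb F^d:\ \prod_{i=1}^d|z_i-\pi_i|\le\delta\Big\}.
$$

The letters $c,C$ denote positive constants depending at most on $d$.

## 2 Bi-linear SDP relaxation bounds for the coupled model

We begin by making the measure of loss precise.

**Definition 1** $\Gamma(N)$ is the least number such that $f_{\min}\le\Gamma(N)g_{\min}$ for every instance of (1) over $\mathbb F$ with $N$ constraints, in all dimensions. Restricting the constraints to (3) defines $\Gamma_\otimes(N)$.

Both quantities are nondecreasing in $N$, since constraints may be repeated.

For use in Sect. 4, we state the lemmas for $d\ge2$ vectors. A *$d$-quadratic form* is a function $f(x^1,\dots,x^d)=g(x^1(x^1)^H,\dots,x^d(x^d)^H)$ with $g$ real and $d$-linear. Lemma 1 is a standard Chernoff estimate; compare [10,12]. Lemma 2 conditions on one vector at a time, as in [14]. The exhaustion procedure in Lemma 3 is modeled on Bohr's construction in the differentiation theory of integrals; see Saks [11].

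**Lemma 1** *Let $A\succeq0$, $\xi\sim\mathcal N(0,X)$ and $A\bullet X>0$. For every $\alpha>0$,*

$$
\operatorname{Prob}\{\xi^HA\xi\le\alpha\,A\bullet X\}\le(e\alpha)^{\beta/2}.
$$

*Proof* The variable $V=\xi^HA\xi/(A\bullet X)$ is distributed as $\sum_i\lambda_i|\zeta_i|^2$, where the $\zeta_i$ are independent standard normals, $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. Hence

$$
E e^{-\beta V/(2\alpha)}=\prod_i(1+\lambda_i/\alpha)^{-\beta/2}\le\alpha^{\beta/2}.
$$

Markov's inequality gives the claim. □

**Lemma 2** *Let $f$ be a nonnegative $d$-quadratic form, let $\xi^i\sim\mathcal N(0,X_i)$ be independent, and suppose that $g(X_1,\dots,X_d)>0$. For $0<t\le1$,*

$$
\operatorname{Prob}\big\{f(\xi^1,\dots,\xi^d)\le e^{-d}t^{2/\beta}g(X_1,\dots,X_d)\big\}\le t\sum_{j=0}^{d-1}\frac{\ln^j(1/t)}{j!}.
$$

*Proof* Put $F_i=E[f\mid\xi^1,\dots,\xi^i]$, so that $F_0=g(X_1,\dots,X_d)$. Given $\xi^1,\dots,\xi^{i-1}$, the variable $F_i$ is a positive semidefinite quadratic form in $\xi^i$ with mean $F_{i-1}$. By Lemma 1 it is almost surely positive, and $V_i=(eF_i/F_{i-1})^{\beta/2}$ satisfies

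$$
\operatorname{Prob}\{V_i\le s\mid\xi^1,\dots,\xi^{i-1}\}\le s.
$$

The event in the lemma is $\{V_1\cdots V_d\le t\}$. Its probability does not decrease when $V_d,V_{d-1},\dots,V_1$ are replaced in turn by independent uniform variables on $[0,1]$. For these, the probability equals the stated bound. □

**Lemma 3** *For all sufficiently small $\varepsilon>0$, the set $Q^d$ is covered by finitely many crosses whose sizes $\delta_j$ satisfy*

$$
\delta_j\ge\varepsilon,\qquad\sum_j\delta_j^\beta\le C\ln^{1-d}(1/\varepsilon).
$$

*Proof* Fix an integer $k\ge1$. Call two points of $Q^d$ *related* if both lie in one product of cells whose levels $i_1,\dots,i_d\ge0$ sum to $k$. The points related to $\pi$ form a union of cubes of level $k$, contained in $\mathcal H(\pi,2^{d-k})$.

Fix $z\in Q^d$ and such a tuple of levels. Consider the points $\pi$ for which, for every $j$, the smallest cell containing $z_j$ and $\pi_j$ has level exactly $i_j$. They form a set of measure at least $2^{-d}q^{-k}$, and different tuples give disjoint sets. So the points related to $z$ have measure at least $ck^{d-1}q^{-k}$.

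Consequently, at most $Cq^kk^{1-d}$ independent uniform centers suffice to leave $z$ unrelated to all of them with probability at most $2^{-d}$. Some choice of centers therefore leaves an unrelated set of measure at most $2^{-d}$. Rescaling gives the following statement.

> Every cube $D$ of level $\ell$ can be covered, apart from a union of cubes of level $\ell+k$ of measure at most $2^{-d}|D|$, by crosses of size $2^{d-k-d\ell}$ with $\sum_j\delta_j^\beta\le C|D|k^{1-d}$.

Start with $Q^d$. At stage $i=0,1,\dots,r$, apply this statement with $k=2^{r-i}$ to every remaining cube. The measure remaining before stage $i$ is at most $2^{-di}$. Hence that stage contributes at most

$$
C2^{-di}2^{-(r-i)(d-1)}=C2^{-i}2^{-r(d-1)}
$$

to $\sum_j\delta_j^\beta$.

The cubes left at the end have level $\ell=2^{r+1}-1$. Cover each by one cross of size $2^{d-d\ell}$; together these contribute at most $q^d2^{-d(r+1)}$. The total is at most $C2^{-r(d-1)}$, and every size is at least $2^{-d2^{r+1}}$. Take the largest $r$ for which this last number is at least $\varepsilon$. □

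The next lemma converts coverings into instances.

**Lemma 4** *Suppose that $M$ polynomials $\varphi_j(z)=\prod_{i=1}^d(z_i-\pi_{ji})-w_j$ satisfy $\min_j|\varphi_j(z)|\le\varepsilon$ on $Q^d$. Then there are at most $8^dM$ multilinear forms $L_p$ on $(\mathbb F^2)^d$ such that the problem*

$$
\min\ \prod_{i=1}^d\|x^i\|^2\quad\text{s.t.}\quad|L_p(x^1,\dots,x^d)|^2\ge1\ \text{ for all }p
$$

*has value at least $\varepsilon^{-2}$, whereas $X_1=\dots=X_d=I_2$ is feasible for its relaxation and has value $2^d$. If all $w_j=0$, each $L_p$ is a product of linear forms.*

*Proof* Consider the maps $x\mapsto(x_1+sx_2,x_2)$ and $x\mapsto(x_2+sx_1,x_1)$, where $s\in\{0,1\}^\beta\subset\mathbb F$. There are at most eight of them. For every $x\ne0$, one of them sends $x$ to $\lambda(z,1)$ with $z$ in the closure of $Q$ and $|\lambda|\le\|x\|$.

For every $j$, and every choice of one map $x^i\mapsto u^i$ for each $i$, take the form

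$$
L=\prod_i(u^i_1-\pi_{ji}u^i_2)-w_j\prod_iu^i_2.
$$

One coefficient of $L$ in the variables $x^i$ equals $1$. The relaxed value of $|L|^2$ at $(I_2,\dots,I_2)$ is the sum of the squared moduli of the coefficients, so it is at least $1$.

By continuity, the hypothesis holds on the closure of $Q^d$. Thus at any nonzero $x^1,\dots,x^d$, one of the forms satisfies $|L|\le\varepsilon\prod_i\|x^i\|$. Feasibility forces $\prod_i\|x^i\|^2\ge\varepsilon^{-2}$. □

We can now prove the two main results of this section. The first uses the Gaussian rounding of [10,14].

**Theorem 1** *Let $(X,Y)$ be feasible for (2). Draw independent vectors $\xi\sim\mathcal N(0,X)$ and $\eta\sim\mathcal N(0,Y)$, and put $\alpha=\min_{1\le p\le N}f_p(\xi,\eta)$. With probability at least $1/2$, the pair $(\bar x,\bar y)=(\xi/\sqrt\alpha,\eta)$ is feasible for (1) and*

$$
f_0(\bar x,\bar y)\le4e^2\big(8N\ln(8N)\big)^{2/\beta}g_0(X,Y).
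$$

*Proof* Let $t=1/(8N\ln(8N))$. Then $t(1+\ln(1/t))\le1/(4N)$. Lemma 2 and a union bound show that $\alpha\ge e^{-2}t^{2/\beta}$ with probability at least $3/4$. By Markov's inequality, $f_0(\xi,\eta)\le4g_0(X,Y)$ with probability at least $3/4$. When both events occur, the assertion holds. □

Although it rests on a union bound, this estimate has the best possible order.

**Theorem 2** *For all large $N$, we have $\Gamma(N)\ge c(N\ln N)^{2/\beta}$. This holds already for $m=n=2$, the objective $\|x\|^2\|y\|^2$, and constraints that are squared moduli of bi-linear forms.*

*Proof* We argue for general $d$; the theorem is the case $d=2$. Take the covering in Lemma 3. For each of its crosses $\mathcal H(\pi,\delta)$, choose an $\varepsilon$-net of $\{w\in\mathbb F:|w|\le\delta\}$. Since $\delta\ge\varepsilon$, at most $(3\delta/\varepsilon)^\beta$ points suffice. At each point of the cross, one of the polynomials $\prod_i(z_i-\pi_i)-w$, with $w$ in the net, has modulus at most $\varepsilon$.

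Lemma 4 now gives an instance with at most $C\varepsilon^{-\beta}\ln^{1-d}(1/\varepsilon)$ constraints and ratio at least $2^{-d}\varepsilon^{-2}$. Put $\varepsilon^\beta=C'/(N\ln^{d-1}N)$, where $C'$ is a sufficiently large constant. For large $N$ there are at most $N$ constraints, and the ratio is at least $c(N\ln^{d-1}N)^{2/\beta}$. □

## 3 The bi-quadratic problem with product constraints

The proof of Theorem 2 uses crosses of very different sizes and slices them by means of the constants $w$. Product constraints correspond to $w=0$, so this slicing is unavailable. We show that a power of the logarithm survives, but the whole logarithm does not.

Both proofs use the following coding. Fix an integer $h\ge0$ and let $\Sigma=\{0,1\}^\beta$. Identify a cube of level $h$ in $Q^2$ with a *word* $\omega=(a,b)\in\Sigma^h\times\Sigma^h$. Here $b_1,b_2,\dots,b_h$ are the successive dyadic digits of $z_1$, and $a_h,a_{h-1},\dots,a_1$ are those of $z_2$. Words carry the uniform probability. For integers $t\le s$, put

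$$
\mathcal F_{t,s}=\sigma(b_i:i\le t;\ a_i:i>s),\qquad\mathcal F_t=\mathcal F_{t,t},
$$

where only indices in $\{1,\dots,h\}$ are used. For $0\le t\le s\le h$, the atoms of $\mathcal F_{t,s}$ are the products in $Q^2$ of a cell of level $t$ and a cell of level $h-s$. We call the atoms of $\mathcal F_t$ the *boxes of time $t$*. Every box has measure $q^{-h}$.

### 3.1 A lower bound

The following recursion is similar in spirit to Carleson's iteration on dyadic rectangles [3]. Tilings by boxes of equal measure are studied by Angel et al. [1].

**Lemma 5** *For every $h$ there is a function $\nu\ge0$ on words, with $E\nu=1$, such that*

$$
\max_{0\le t\le h}E[\nu\mid\mathcal F_t]\ge\Big(\frac{h+2}6\Big)^\gamma\quad\text{everywhere.}
$$

*Proof* For $h_r=2(3^r-1)$, we construct $\nu$ such that the maximum is at least $(4/3)^r$ and

$$
E[\nu\mid a]=E[\nu\mid b]=1.\tag{5}
$$

For $r=0$, take $\nu=1$. Suppose that $\nu$ is given for length $h=h_r$. Arrange the $h'=3h+4=h_{r+1}$ positions in the order

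$$
1,\quad I_1,\quad u,\quad I_2,\quad v,\quad I_3,\quad h',
$$

where each $I_j$ consists of $h$ consecutive positions. Let $\chi:\Sigma\to\{0,1\}$ be the first bit, and put

$$
\sigma_1=\chi(a_v)+\chi(b_1),\qquad\sigma_2=\chi(b_u)+\chi(a_{h'})\pmod 2.
$$

Set $\kappa(0,0)=8/3$, $\kappa(1,1)=4/3$ and $\kappa(0,1)=\kappa(1,0)=0$. Define

$$
\nu'=\kappa(\sigma_1,\sigma_2)\prod_{j=1}^3\nu(a_{I_j},b_{I_j}).
$$

The four factors depend on disjoint sets of letters. Given $a$, or given $b$, the pair $(\sigma_1,\sigma_2)$ is uniform. Hence $\nu'$ satisfies (5).

Let $t$ run from the position just before $I_j$ to the last position of $I_j$. By (5), the other two copies of $\nu$ have conditional expectation $1$ given $\mathcal F_t$. The $j$th copy has conditional expectation at least $(4/3)^r$ at one of these times. The conditional expectation of $\kappa$ equals $4/3$ throughout the range in each of the following cases:

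- $j=1$ and $\sigma_1=0$, since $\sigma_1$ is known and $\sigma_2$ is uniform;
- $j=3$ and $\sigma_2=0$, since $\sigma_2$ is known and $\sigma_1$ is uniform;
- $j=2$ and $\sigma_1=\sigma_2=1$, since both are known.

Every word falls under one of these cases, which completes the induction.

For general $h$, take the largest $r$ with $h_r\le h$ and ignore the last $h-h_r$ positions. Then $3^r>(h+2)/6$, and $(4/3)^r=3^{r\gamma}$. □

**Theorem 3** *For all large $N$, we have $\Gamma_\otimes(N)\ge c(N\ln^\gamma N)^{2/\beta}$. This holds already for $m=n=2$, the objective $\|x\|^2\|y\|^2$, and matrices $A_p,B_p$ of rank one.*

*Proof* Put $D=((h+2)/6)^\gamma$. Let $\mathcal S$ be the family of boxes, of all times, on which the average of $\nu$ is at least $D$. By Lemma 5, $\mathcal S$ covers $Q^2$. Since $E\nu=1$, a pairwise disjoint subfamily has at most $q^h/D$ members.

Order the boxes by setting $I\times J\preceq I'\times J'$ if $I\supseteq I'$ and $J\subseteq J'$. Two boxes are comparable exactly when they intersect, and the members of a chain have a common point. Dilworth's theorem [5] states that a finite partially ordered set can be partitioned into as many chains as its largest antichain has elements. Hence there is a set of at most $q^h/D$ points that meets every member of $\mathcal S$.

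Every $z\in Q^2$ shares a box with one of these points $\pi$, and so $|z_1-\pi_1||z_2-\pi_2|\le2^{1-h}$. Lemma 4, with all $w_j=0$, gives an instance with at most $64q^h/D$ product constraints and ratio at least $4^h/16$. Take the largest $h$ with $64q^h/D\le N$. Then $q^h\ge cN\ln^\gamma N$, and $4^h=(q^h)^{2/\beta}$. □

### 3.2 An improved rounding procedure

The key fact is that boxes around a set of points cannot cover the square with bounded total measure once $h$ is large. We need a version that tolerates some exceptional boxes.

**Lemma 6** *Let $K,k$ be positive integers, and let $h$ be sufficiently large in terms of $K$ and $k$. Suppose that $\mu\ge0$ is a function on words and $E_t\in\mathcal F_t$, $0\le t\le h$, are events, with*

$$
E\mu\le\frac K{h+1},\qquad\sum_t\operatorname{Prob}(E_t)\le\frac12.
$$

*Put $\mathcal G_t=\mathcal F_{t-k,t+k}$, $\mu_t=E[\mu\mid\mathcal G_t]$ and $M_t=\{\mu_t\ge1\}$. Then some word belongs to none of the sets $S_t=M_t\cup E_t$, $0\le t\le h$.*

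*Proof* Suppose that the sets $S_t$ cover all words. We take $S_t=\emptyset$ outside $0\le t\le h$. Note that $S_t\in\mathcal F_t$ and $\sum_t\operatorname{Prob}(S_t)\le2K$. We shall construct weights $w_t$ for which $\sum_{t<s}E[w_tw_s]$ is both bounded and arbitrarily large.

Put $\lambda=1/(16K)$ and $\rho=3072K^2$. Let $r$ be a large integer with $\rho^r\ge k$. Put $\Lambda=\rho^{r+1}$, and assume that $h\ge\Lambda^{256K^2+1}$.

*Step 1: a transition time.* Let $R_t$ be the union of those atoms of $\mathcal F_t$ that contain a word avoiding every $S_j$ with $j\le t$. Thus $R_t$ is the whole space for $t<0$ and is empty for $t\ge h$. We have

$$
R_{t-1}\setminus R_t\subseteq S_t.\tag{6}
$$

Indeed, let $(a,b)\in R_{t-1}\setminus S_t$, and let $(a',b')$ witness its membership in $R_{t-1}$. The word $(a',b)$ lies in the same atom as $(a',b')$ at all times before $t$, and in the same atom as $(a,b)$ at time $t$. It therefore witnesses $(a,b)\in R_t$.

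With probability at least $1/4$, a word belongs to no $E_t$ and to at most $8K$ of the sets $S_t$. For such a word $\omega$, call $t$ a *switch* if $1_{R_t}(\omega)\ne1_{R_{t-1}}(\omega)$. By (6) there are at most $16K$ switches, and hence at most $128K^2$ distances between them. At least half of the intervals $(\Lambda^i,\Lambda^{i+1}]$, $1\le i\le256K^2$, contain none of these distances. By averaging, we can fix $L=\Lambda^i$ and a set $\Omega$ of such words, with $\operatorname{Prob}(\Omega)\ge1/8$, for which no distance lies in $(L,\Lambda L]$.

For $\omega\in\Omega$, the switches form clusters of diameter at most $L$, separated by more than $\Lambda L$. Across some cluster, $1_{R_t}(\omega)$ passes from $1$ to $0$. Let $\tau=\tau(\omega)$ be the first switch of the first such cluster. Then

$$
\omega\in M_\tau,\qquad\omega\in R_{\tau-u}\setminus R_{\tau+u}\quad(L\le u\le\Lambda L).\tag{7}
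$$

Define $w_t=\operatorname{Prob}(\Omega\cap\{\tau=t\}\mid\mathcal G_t)$. Then $0\le w_t\le1_{M_t}$ and $1/8\le\sum_tEw_t\le1$.

*Step 2: an upper bound for the correlations.* Let $\psi_s$ be the indicator of the event that $\omega\in M_s$ and $\omega$ belongs to at most $8K$ sets $S_j$ with $j\ge s+k$. Considering the first $s$ with $\psi_s=1$ shows that $\sum_s\psi_s\le8K+k$.

The function $\psi_s$ depends only on $b$ and on the letters $a_i$ with $i>s+k$. Therefore

$$
w_s\le E[\psi_s\mid\mathcal G_s]=E[\psi_s\mid a,\ (b_i)_{i\le s-k}].
$$

For $t<s$, the function $w_t$ is measurable with respect to the last conditioning. It follows that

$$
\sum_{t<s}E[w_tw_s]\le\sum_{t<s}E[w_t\psi_s]\le8K+k.\tag{8}
$$

*Step 3: pairs of good times occur at every scale.* Let $T_t=M_t\cap\{w_t\ge\lambda\mu_t\}$, and let $T_t$ be empty outside $0\le t\le h$. We have $T_t\in\mathcal G_t$ and $w_t\le\mu_t1_{T_t}+\lambda\mu_t$. Hence

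$$
\sum_tE[\mu1_{T_t}]\ge\frac18-\lambda K=\frac1{16}.
$$

Put $P_u=\sum_tE[\mu1_{T_t}1_{T_{t+u}}]$, so that $P_u\le K$.

Let $U$ be a positive integer with $\rho U\le h$. Split $\{0,\dots,h\}$ into at most $2(h+1)/(\rho U)$ intervals $I$ of at most $\rho U$ points each, and put $n_I=\sum_{t\in I}1_{T_t}$. The Cauchy–Schwarz inequality gives

$$
\frac{\rho U}{512K}\le\sum_IE[\mu n_I^2]\le3KU+2\sum_{U<u\le\rho U}P_u.
$$

By the choice of $\rho$, the last sum is at least $\rho U/(2048K)$. A second use of Cauchy–Schwarz yields

$$
\sum_{U<u\le\rho U}\frac{P_u^2}u\ge(2048K)^{-2}.\tag{9}
$$

*Step 4: a lower bound for the correlations.* Fix $L<u\le\rho^rL$, so that $u+k\le\Lambda L$. Put $s=t+u$ and $\mathcal G=\mathcal F_{t-k,s+k}$. Note that $\mathcal G$ is contained in both $\mathcal G_t$ and $\mathcal G_s$.

The event $R_{s+k}$ does not depend on the letters that generate $\mathcal G_t$ beyond $\mathcal G$. The same is true of $R_{t-k}$ and $\mathcal G_s$. Thus (7) gives, at every point of $T_t\cap T_s$,

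$$
\begin{aligned}
\operatorname{Prob}(R_{s+k}^c\mid\mathcal G)&=\operatorname{Prob}(R_{s+k}^c\mid\mathcal G_t)\ge w_t\ge\lambda,\\
\operatorname{Prob}(R_{t-k}\mid\mathcal G)&=\operatorname{Prob}(R_{t-k}\mid\mathcal G_s)\ge w_s\ge\lambda.
\end{aligned}
$$

Given $\mathcal G$, the first event depends only on $b$ and the second only on $a$, so they are conditionally independent. By (6), their intersection lies in $\bigcup_{t-k<j\le s+k}S_j$. This union therefore occupies a fraction at least $\lambda^2$ of every atom of $\mathcal G$ that meets $T_t\cap T_s$.

Set $Z_t=E[\mu1_{T_t}1_{T_s}\mid\mathcal G]$. Summing the preceding conclusion over $t$ gives

$$
\sum_t\operatorname{Prob}\{Z_t>0\}\le2K(u+2k)\lambda^{-2}.
$$

Since $\sum_tEZ_t=P_u$, Cauchy–Schwarz gives

$$
\sum_tEZ_t^2\ge\frac{\lambda^2P_u^2}{2K(u+2k)}.
$$

On the other hand, $Z_t\le E[\mu_t1_{T_t}\mid\mathcal G]\le\lambda^{-1}E[w_t\mid\mathcal G]$, and likewise $Z_t\le\lambda^{-1}E[w_s\mid\mathcal G]$. Given $\mathcal G$, the function $w_t$ depends only on $a$, and $w_s$ only on $b$. Hence $EZ_t^2\le\lambda^{-2}E[w_tw_s]$, and

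$$
\sum_tE[w_tw_{t+u}]\ge\frac{\lambda^4}{2K(2k+1)}\cdot\frac{P_u^2}u.\tag{10}
$$

Finally, sum (10) over $L<u\le\rho^rL$, and use (9) with $U=L,\rho L,\dots,\rho^{r-1}L$. Comparison with (8) gives

$$
\frac{r\lambda^4}{2K(2k+1)(2048K)^2}\le8K+k.
$$

This is false when $r$ is large in terms of $K$ and $k$. □

Our improved rounding draws two samples for each variable and searches among their linear combinations.

**Theorem 4** *For every $\epsilon>0$ there is $N_0$ with the following property. Suppose that $N\ge N_0$, the constraints have the form (3), and $(X,Y)$ is feasible for (2). Then a randomized polynomial time algorithm finds, with probability at least $1/2$, a feasible solution of (1) with value at most $\epsilon(N\ln N)^{2/\beta}g_0(X,Y)$. In particular, $\Gamma_\otimes(N)=o((N\ln N)^{2/\beta})$.*

*Proof* Divide $A_p$ by $A_p\bullet X$ and $B_p$ by $B_p\bullet Y$. This can only decrease $f_p$, so we may assume that $A_p\bullet X=B_p\bullet Y=1$.

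Fix a positive integer $K_0$, and let $h\ge0$ be the least integer with $N(h+1)q^{-h}\le K_0$. Then $h\to\infty$ as $N\to\infty$, and for large $N$,

$$
q^h\le CN\ln N/K_0.\tag{11}
$$

Draw independently $\xi_0,\xi_1\sim\mathcal N(0,X)$, $\eta_0,\eta_1\sim\mathcal N(0,Y)$, and a uniform point $\theta\in Q^2$. For $z\in Q^2$, put

$$
x(z)=\xi_0+(z_1+\theta_1)\xi_1,\qquad y(z)=\eta_0+(z_2+\theta_2)\eta_1.
$$

The form $f_0$ is positive semidefinite in each variable, and $1+|z_i+\theta_i|^2\le9$. By Cauchy–Schwarz and Markov's inequality, with probability at least $3/4$,

$$
f_0(x(z),y(z))\le81\sum_{i,j=0}^1f_0(\xi_i,\eta_j)\le1296\,g_0(X,Y)\quad\text{for all }z\in Q^2.\tag{12}
$$

We next associate a cross with each constraint. Let $v_i=A_p^{1/2}\xi_i$ and $\alpha_p=\max\{\|v_0\|,\|v_1\|\}$. There is $\zeta_p\in[0,2]^\beta$ such that

$$
\|v_0+\zeta v_1\|\ge\frac{\alpha_p}6|\zeta-\zeta_p|\qquad(\zeta\in[0,2]^\beta).
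$$

Indeed, if $\|v_1\|\ge\alpha_p/6$, take the minimizer of the left side over $\mathbb F$ and project it onto $[0,2]^\beta$. Otherwise the left side is at least $\alpha_p/2$, and $\zeta_p=0$ works.

Define $\alpha'_p,\zeta'_p$ in the same way from $B_p,\eta_0,\eta_1$, and put

$$
\pi_p=(\zeta_p,\zeta'_p)-\theta,\qquad W_p=\max\{1,(\alpha_p\alpha'_p)^{-1}\}.
$$

Then

$$
z\in Q^2\setminus\mathcal H(\pi_p,W_p2^{-h})\quad\Longrightarrow\quad f_p(x(z),y(z))\ge36^{-2}4^{-h}.\tag{13}
$$

Lemma 1, applied to the two independent samples, gives $\operatorname{Prob}\{\alpha_p^{-\beta}\ge s\}\le e^\beta s^{-2}$. The same holds for $\alpha_p'$. By independence,

$$
EW_p^{3\beta/2}\le C.\tag{14}
$$

We now show that these crosses are unlikely to cover $Q^2$. The part of the $p$th cross in $Q^2$ is covered by the sets

$$
D_{p,t}=\{z:\ |z_1-\pi_{p1}|\le3\cdot2^{-t},\ \ |z_2-\pi_{p2}|\le3W_p2^{t-h}\},\qquad0\le t\le h.
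$$

To see this, note that both distances are at most $3$ on $Q^2$, and choose the largest $t\le h$ for which the first inequality holds. The boxes of time $t$ that meet $D_{p,t}$ have total measure at most $(64W_p)^\beta q^{-h}$.

Let $k$ be a positive integer. Call $(p,t)$ *regular* if $k\le t\le h-k$ and $D_{p,t}$ lies in a single product of cells of levels $t-k$ and $h-t-k$. Let $E_t$ be the union of the boxes of time $t$ that meet some $D_{p,t}$ with $(p,t)$ not regular.

Condition on the normal vectors. The shift $\theta$ is uniform, so a pair with $k\le t\le h-k$ fails to be regular with probability at most

$$
\min\{1,24W_p2^{-k}\}\le5W_p^{1/2}2^{-k/2}.
$$

Together with (14), this gives

$$
E\sum_t|E_t|\le CK_0\Big(\frac k{h+1}+2^{-k/2}\Big).
$$

Choose $k$ in terms of $K_0$, and then take $N$ large, so that the right side is at most $1/8$. With probability at least $3/4$ we then have $\sum_t|E_t|\le1/2$.

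Suppose that this inequality and (12) both hold, which happens with probability at least $1/2$. Define

$$
\mu(\omega)=q^{h+2k}\,\#\{p:\pi_p\in\omega\}.
$$

Its average over words is at most $Nq^{2k-h}\le q^{2k}K_0/(h+1)$. If $(p,t)$ is regular and $D_{p,t}$ meets $Q^2$, then $D_{p,t}$ lies in one atom of $\mathcal F_{t-k,t+k}$. This atom has measure $q^{2k-h}$ and contains $\pi_p$, so it is contained in the set $M_t$ of Lemma 6. Hence the sets $M_t\cup E_t$ cover all the crosses within $Q^2$.

By Lemma 6 with $K=q^{2k}K_0$, for large $N$ some cube of level $h$ in $Q^2$ misses every cross. The algorithm tests one point in each of the $q^{2h}=O(N^2\ln^2N)$ cubes. By (13), it finds $z$ for which $(36\cdot2^hx(z),y(z))$ is feasible. By (11) and (12), the value of this pair is at most

$$
C\,(N\ln N/K_0)^{2/\beta}g_0(X,Y).
$$

The constant $C$ does not depend on $K_0$, so it remains to choose $K_0$ large in terms of $\epsilon$. □

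## 4 Extensions and discussions

Fix $d\ge2$, and replace $f_0,\dots,f_N$ in (1) by nonnegative $d$-quadratic forms. The relaxation then has $d$ positive semidefinite matrix variables. Let $\Gamma_d(N)$ be its worst-case ratio, defined as in Definition 1.

**Theorem 5** *For fixed $d\ge2$, as $N\to\infty$,*

$$
\Gamma_d(N)=\Theta\big((N\ln^{d-1}N)^{2/\beta}\big).
$$

*Gaussian rounding of any feasible solution of the relaxation achieves the upper bound with probability at least $1/2$. The lower bound holds with every vector in $\mathbb F^2$.*

*Proof* Take $t=c/(N\ln^{d-1}(2N))$, with $c$ small enough that the bound in Lemma 2 is at most $1/(4N)$. The proof of Theorem 1 then gives the ratio $4e^dt^{-2/\beta}$. The lower bound was established for all $d$ in the proof of Theorem 2. □

These arguments also give a sharp statement of plank type. For any $N\ge2$ multilinear forms on $(\mathbb F^2)^d$ of Frobenius norm one, there are unit vectors at which all of them have modulus at least $c(N\ln^{d-1}N)^{-1/\beta}$. To see this, round $X_1=\dots=X_d=I_2$ with the objective $\prod_i\|x^i\|^2$. The forms constructed for Theorem 2 have norm at least one, so after normalization they show that this order cannot be improved. For plank theorems concerning general polynomials, see Carando et al. [2] and Glazyrin et al. [6].

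The proof of Theorem 3 covers the real unit square by $o(1/\varepsilon)$ translates of the cross $|z_1z_2|\le\varepsilon$. This may be compared with Davenport's theorem on inhomogeneous minima [4], which rules out such a saving in density for coverings of the plane along the lattices of real quadratic fields.

The exact order of $\Gamma_\otimes(N)$ remains open. In particular, we do not know whether the saving in Theorem 4 can be made a fixed power of $\ln N$.

## References

1. Angel, O., Holroyd, A.E., Kozma, G., Wästlund, J., Winkler, P.: The phase transition for dyadic tilings. arXiv:1107.2636 (2011)
2. Carando, D., Pinasco, D., Rodríguez, J.T.: Non-linear plank problems and polynomial inequalities. arXiv:1507.02316 (2015)
3. Carleson, L.: A counterexample for measures bounded on $H^p$ for the bi-disc. Report No. 7, Institut Mittag-Leffler (1974)
4. Davenport, H.: Indefinite binary quadratic forms, and Euclid's algorithm in real quadratic fields. Proc. Lond. Math. Soc. (2) **53**, 65–82 (1951)
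5. Dilworth, R.P.: A decomposition theorem for partially ordered sets. Ann. Math. **51**, 161–166 (1950)
6. Glazyrin, A., Karasev, R., Polyanskii, A.: Covering by planks and avoiding zeros of polynomials. arXiv:2112.05382 (2021)
7. He, S., Luo, Z.Q., Nie, J., Zhang, S.: Semidefinite relaxation bounds for indefinite homogeneous quadratic optimization. SIAM J. Optim. **19**, 503–523 (2008)
8. Ling, C., Nie, J., Qi, L., Ye, Y.: Bi-quadratic optimization over unit spheres and semidefinite programming relaxations. SIAM J. Optim. **20**, 1286–1310 (2009)
9. Ling, C., Zhang, X., Qi, L.: Semidefinite relaxation approximation for multivariate bi-quadratic optimization with quadratic constraints. Numer. Linear Algebra Appl. **19**, 113–131 (2012)
10. Luo, Z.Q., Sidiropoulos, N.D., Tseng, P., Zhang, S.: Approximation bounds for quadratic optimization with homogeneous quadratic constraints. SIAM J. Optim. **18**, 1–28 (2007)
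11. Saks, S.: On the strong derivatives of functions of intervals. Fund. Math. **25**, 235–252 (1935)
12. So, A.M.-C., Ye, Y., Zhang, J.: A unified theorem on SDP rank reduction. Math. Oper. Res. **33**, 910–920 (2008)
13. Yang, Y., Yang, Q.: On solving biquadratic optimization via semidefinite relaxation. Comput. Optim. Appl. **53**, 845–867 (2012)
14. Zhang, X., Ling, C., Qi, L.: Semidefinite relaxation bounds for bi-quadratic optimization problems with quadratic constraints. J. Glob. Optim. **49**, 293–311 (2011)
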